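# Protective Warnings Can Make Two Competing Viruses Coexist Chaotically in the SWIRS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warnings about malware lower the infection risk of every node that receives them. We ask whether they can also make an epidemic unpredictable. We study the Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model for one population with constant controls and two viruses, whose reproduction numbers are distinct and exceed one. Without warnings, the stronger virus excludes the weaker one and the system converges. With warnings, exclusion still holds if their relative protection against the weaker virus is at least that against the stronger one. In the opposite case, however small the difference, we prove that the remaining rates can be chosen so that both viruses persist on a strange attractor. This happens for a set of positive measure on a curve of parameters. Horseshoes with any number of symbols occur on open parameter sets. The warnings may spread by word of mouth, by constant broadcast, or both, and superinfection is not needed. The chaotic examples have widely separated time scales and small amplitude.

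## 1. Introduction

A network under attack usually carries several kinds of malware, together with advice on how to avoid them. The advice is rarely equally useful against every threat. A warning may stop one virus almost completely and only slow down another, and so it changes the competition between them.

Taynitskiy et al. (2020) introduced the SWIRS model to describe a warning and two viruses together. They studied its disease-free equilibria and optimal controls on a finite horizon. The goal of the present work is to find out whether a warning that only reduces susceptibility can turn a convergent two-virus epidemic into a chaotic one. We determine exactly the protection levels for which this is possible.

Competitive exclusion under complete cross-immunity goes back to Bremermann and Thieme (1989). Vaccination can break it and create coexistence equilibria (see Martcheva et al. (2007); Dorigatti and Pugliese (2011)). Oscillations arise from superinfection among many strains (Nowak and May (1994)). In two-strain models with secondary infections, oscillatory instabilities have been derived analytically (Gavish and Rabiu (2023); Gavish (2026)) and chaos has been found numerically (Aguiar et al. (2008)). Wagner et al. (2023) found chaos numerically in a seasonal model with behavioural feedback. Proofs of chaos are available for a seasonally forced SIR-type system (Maurício de Carvalho and Rodrigues (2021)) and for Lotka–Volterra systems with many species (Kozlov and Vakulenko (2013)). We know of no earlier proof for an autonomous two-strain mass-action model in which recovered hosts are immune to both strains.

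Our proof shows that the waiting times between outbreaks of the stronger virus can follow a map $\theta\mapsto c+L\theta+K\cos\theta$ to any accuracy. The mechanism is related to the bouncing ball of Holmes (1982) and to the repeated collisions studied by Goodman and Haberman (2007). Passing to a one-dimensional limit of a return map follows the strategy of Wang and Young (2002). The only deep result that we use is a theorem of Viana (1993).

Section 2 gives the model, the exclusion result and the main theorem. Section 3 constructs the return map. Section 4 discusses two examples, and Section 5 lists what remains open.

## 2. Deterministic population model

### 2.1 Model formulation

The fractions of susceptible, warned, infected and recovered nodes satisfy $S+W+I_1+I_2+R=1$ and

$$
\begin{aligned}
\dot S&=-kWS-u_3S-\beta_1^SSI_1-\beta_2^SSI_2+\gamma R,\\
\dot W&=kWS+u_3S-\beta_1^WWI_1-\beta_2^WWI_2-\sigma_3W,\\
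\dot I_1&=(\beta_1^SS+\beta_1^WW-\varepsilon I_2-\sigma_1)I_1,\\
\dot I_2&=(\beta_2^SS+\beta_2^WW+\varepsilon I_1-\sigma_2)I_2,\\
\dot R&=\sigma_1I_1+\sigma_2I_2+\sigma_3W-\gamma R .
\end{aligned}\tag{1}
$$

Constant treatment rates are absorbed into $\sigma_1,\sigma_2$. The rates $\beta_1^S,\beta_2^S,\sigma_1,\sigma_2,\sigma_3,\gamma$ are positive, the others are nonnegative, and $u_3\in[0,1]$ is constant. Put

$$
\mathcal R_i=\frac{\beta_i^S}{\sigma_i},\qquad \eta_i=\frac{\beta_i^W}{\beta_i^S}\quad(i=1,2),\qquad \eta_3=\frac{\varepsilon}{\beta_2^S}.
$$

Thus $1-\eta_i$ is the protection that a warning gives against virus $V_i$. We always assume that $V_2$ is the stronger virus and that warnings protect against both:

$$
\mathcal R_2>\mathcal R_1>1,\qquad \eta_1,\eta_2\in[0,1).\tag{2}
$$

There are three *warning modes*: word of mouth ($k>0$, $u_3=0$), broadcast ($k=0$, $u_3>0$) and mixed ($k,u_3>0$). Once $\eta_1,\eta_2,\eta_3$ and a mode are fixed, parameters are called *admissible* if they have these ratios and this mode and satisfy (2).

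### 2.2 Exclusion of the weaker virus

The first statement is the usual competitive exclusion argument.

**Proposition 1.** *Assume (2) and $I_2(0)>0$.*

- *If $\eta_1\le\eta_2$, then $I_1(t)\to0$ exponentially.*
- *If there are no warnings, that is, $u_3=0$ and $W(0)=0$, then the solution converges to the endemic equilibrium of $V_2$ alone.*

*Proof.* If $I_1(0)>0$, then

$$
\frac{d}{dt}\Big(\frac{\ln I_1}{\beta_1^S}-\frac{\ln I_2}{\beta_2^S}\Big)\le(\eta_1-\eta_2)W-\Big(\frac1{\mathcal R_1}-\frac1{\mathcal R_2}\Big).
$$

In both cases the right side is at most a negative constant. Since $I_2\le1$, the fraction $I_1$ decays exponentially.

In the second case put $\bar I=\gamma(1-1/\mathcal R_2)/(\gamma+\sigma_2)$ and $\bar R=\sigma_2\bar I/\gamma$. The function $I_2-\bar I\ln I_2+\beta_2^S(R-\bar R)^2/(2\sigma_2)$ is bounded below, and its derivative is

$$
-\beta_2^S(I_2-\bar I)^2-\frac{\beta_2^S\gamma}{\sigma_2}(R-\bar R)^2+O(I_1).
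$$

Hence both squares are integrable. They are uniformly continuous, so they tend to zero. ∎

### 2.3 Chaotic coexistence

A *strange attractor* of a map $P$ is an infinite compact invariant set whose basin has nonempty interior and which contains a dense forward orbit along which $\|DP^n\|$ grows exponentially. All cross-sections below lie in the interior of the four-dimensional state simplex. Thus both viruses stay bounded away from zero on the invariant sets that we construct.

**Theorem 1.** *Fix $\eta_1,\eta_2\in[0,1)$, $\eta_3\ge0$ and a warning mode. The following are equivalent.*

1. *$\eta_1>\eta_2$.*
2. *For some admissible parameters, system (1) has a solution along which neither $I_1$ nor $I_2$ tends to zero.*
3. *There is a smooth curve of admissible parameters on which, for a set of positive Lebesgue measure, a first return map of (1) has a strange attractor.*
4. *For every $N\ge2$ there is a nonempty open set of admissible parameters for which a first return map of (1) has a compact invariant set conjugate to the full shift on $N$ symbols.*

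So every pair of protection levels that permits coexistence also permits chaos. The theorem follows from the next proposition, which is proved in Section 3.

**Proposition 2.** *In the setting of Theorem 1, let $\eta_1>\eta_2$. There is $L\in\mathbb R$ with the following property. For all $K,M,\delta_0>0$ and $q\in\mathbb N$, there are admissible parameters and cross-sections with coordinates $(\theta,Y)\in\mathbb R\times\mathbb R^2$, depending smoothly on $c\in[-M,M]$, whose first return maps $P_c$ are defined on $[-M,M]^3$ and satisfy*

$$
\big\|P_c(\theta,Y)-(c+L\theta+K\cos\theta,\ 0)\big\|_{C^q}<\delta_0 .\tag{3}
$$

*The norm is taken in the variables $(c,\theta,Y)$.*

We also use the following result, which extends Benedicks and Carleson (1991) and Mora and Viana (1993) to higher dimensions.

**Theorem on quadratic-like families** (Viana (1993)). *There are $q\in\mathbb N$ and a compact box $Q\subset\mathbb R\times\mathbb R^2$ with the following property. Let $(P_A)_{A\in[1,3]}$ be a smooth family of diffeomorphisms of $Q$ onto their images. If $P_A(\xi,Y)$ is sufficiently $C^q$-close, in $(A,\xi,Y)$, to $(1-A\xi^2,0)$, then $P_A$ has a strange attractor for a set of $A$ of positive Lebesgue measure.*

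*Proof of Theorem 1.* Each of statements 3 and 4 implies 2, and 2 implies 1 by Proposition 1. Assume statement 1.

**Step I. Strange attractors.** For $A\in[1,3]$ substitute

$$
\theta=\frac{L+2A\xi}{K},\qquad c=-K+\frac{L-L^2/2+2A}{K}.
$$

The map $\theta\mapsto c+L\theta+K\cos\theta$ becomes $\xi\mapsto1-A\xi^2+O(K^{-2})$, with all derivatives, on bounded sets. Choose $K$ large, then $M$ large and $\delta_0$ small. A first return map is a diffeomorphism onto its image, so Viana's theorem gives statement 3.

**Step II. Horseshoes.** Take $c=0$ and $\Theta_j=2\pi j+[\pi/4,3\pi/4]$ for $0\le j<N$. For large $K$, the function $L\theta+K\cos\theta$ has derivative at most $-3$ on each $\Theta_j$, and the image of $\Theta_j$ contains $[-1,2\pi N+1]$.

Take $M=2\pi N$ and $\delta_0$ small. For each $j$, the equation $P_0(\theta,Y)=(\theta',Y')$ determines $(\theta,Y')\in\Theta_j\times[-1,1]^2$ as a function of $(\theta',Y)\in[0,2\pi N]\times[-1,1]^2$. This function has Lipschitz constant at most $1/2$ in the maximum norm. The contraction principle on bi-infinite sequences gives exactly one orbit for each itinerary through the boxes $\Theta_j\times[-1,1]^2$. The itinerary map is a continuous bijection between compact sets, and hence a conjugacy. All the conditions used are $C^1$-open, which gives statement 4. ∎

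## 3. Structure of the return map

The construction starts from a saddle equilibrium at which $V_2$ is absent. Along its unstable direction the warned group slowly shrinks, until $V_2$ can spread. The resulting outbreak pushes the state back and excites a fast damped oscillation. The phase of this oscillation at the next outbreak produces the cosine in (3). We make this precise in four auxiliary lemmas.

### 3.1 Reduction near a saddle

For $x\in\mathbb R$, $z\in\mathbb C$ and $m>0$, consider

$$
\dot x=\lambda(\ell+x)-\alpha m,\qquad \dot z=\rho z-\zeta m,\qquad \dot m=(x+\operatorname{Re}z)\,m,\tag{4}
$$

where $\rho=i-d$.

**Lemma 1.** *Let $\eta_1>\eta_2$. For every sufficiently small $\alpha_0>0$ there is a smooth complex function $\zeta(\tau,d,\alpha)$, defined near $(0,0,\alpha_0)$, with $\zeta(\tau,0,\alpha)=1-\alpha$ and the following property. If $\tau,d,\ell>0$ and $\delta>0$ is small, then for some admissible parameters an affine change of variables turns (1) into (4), with $\lambda=\tau d$, plus $\delta$ times a polynomial vector field independent of $\delta$. All these objects depend smoothly on $\alpha$. For small $\delta$, any given compact subset of $\{m>0\}$ corresponds to interior points of the simplex.*

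*Proof.* **Step I. An equilibrium with $I_2=0$.** Put $\kappa=0$, $1$ or $1/2$ in the word-of-mouth, broadcast or mixed mode, respectively. For $\gamma,r,s>0$ define

$$
(S^*,W^*,I_1^*,R^*)=W^*\big(r,\ 1,\ rs^2,\ r(1+r)/\gamma\big),
$$

where $W^*$ is chosen to make the sum equal to one. This is an equilibrium for

$$
k=\frac{1-\kappa}{W^*},\quad u_3=\kappa,\quad \beta_1^S=\frac1{s^2W^*},\quad \sigma_1=\frac{r+\eta_1}{s^2},\quad \sigma_3=(1-\eta_1)r .
$$

After eliminating $R$, the Jacobian in the variables $y=(S,W,I_1)$ is

$$
J=\begin{pmatrix}-1-r-\gamma&-(1-\kappa)r-\gamma&-r/s^2-\gamma\\ 1&-\kappa r&-\eta_1/s^2\\ r&\eta_1r&0\end{pmatrix}.
$$

Put $v=(1,\eta_2,\eta_3)^T$, $D=\operatorname{diag}(v)$ and

$$
h=\frac{Dy^*}{v^TDy^*}=\frac{(r,\ \eta_2,\ \eta_3rs^2)^T}{r+\eta_2^2+\eta_3^2rs^2},
$$

so that $v^Th=1$.

**Step II. The spectrum.** Write $v^T(\xi-J)^{-1}h=\mathcal N(\xi)/\chi(\xi)$, where

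$$
\chi(\xi)=s^2\det(\xi-J),\qquad \mathcal N(\xi)=-s^2\det\begin{pmatrix}\xi-J&h\\ v^T&0\end{pmatrix}.
$$

Move the factor $s^2$ into the third columns. Both polynomials are then seen to be smooth at $s=0$, where

$$
\chi(\xi)=r(r+\eta_1^2)(\xi-\Lambda_0),\qquad \mathcal N(\xi)=\frac{r^2(\eta_1-\eta_2)^2}{r+\eta_2^2},
$$

$$
\Lambda_0=\frac{\eta_1(1-\eta_1)\gamma-\eta_1^2(1+r)-\kappa r(r+\eta_1)}{r+\eta_1^2}.\tag{5}
$$

Thus $J$ has a simple real eigenvalue $\Lambda$, smooth in $(\gamma,r,s)$ and equal to $\Lambda_0$ at $s=0$. The residue $\alpha=\mathcal N(\Lambda)/\chi'(\Lambda)$ is also smooth, and

$$
\alpha\big|_{s=0}=\frac{r(\eta_1-\eta_2)^2}{(r+\eta_1^2)(r+\eta_2^2)}.\tag{6}
$$

For $r>1$, this expression has negative derivative and tends to zero as $r\to\infty$. Choose $r_0>1$ at which it equals $\alpha_0$. Since $0<\eta_1<1$, we can choose $\gamma_0>0$ with $\Lambda_0=0$. We work near $(\gamma_0,r_0,0)$.

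Comparing coefficients in $\chi$ shows that the other eigenvalues are $-\mu\pm i\nu$, where $2\mu=\Lambda-\operatorname{tr}J>0$ and $s^2\nu^2\to r(r+\eta_1^2)$. Both $\mu$ and $s\nu$ extend smoothly and positively to $s=0$. Put $\tau=\Lambda/\mu$ and $d=\mu/\nu$. At $(\gamma_0,r_0,0)$ we have

$$
\partial_\gamma d=\partial_rd=\partial_\gamma\alpha=0,\qquad \partial_sd\ne0,\quad \partial_r\alpha\ne0,\quad \partial_\gamma\tau\ne0 .
$$

Hence $(\tau,d,\alpha)$ are local coordinates, and $d>0$ corresponds to $s>0$.

Let $\Pi_0$ and $\Pi_1$ be the spectral projections for $\Lambda$ and $-\mu+i\nu$. Then $\alpha=v^T\Pi_0h$. Define $\zeta=2v^T\Pi_1h$. We have

$$
\operatorname{Re}\zeta=1-\alpha,\qquad \nu\operatorname{Im}\zeta=\alpha\Lambda-\mu(1-\alpha)-v^TJh .
$$

The vector $Jh$ is smooth at $s=0$, because $h_3$ contains the factor $s^2$. So $\zeta$ is smooth and equals $1-\alpha$ when $d=0$.

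**Step III. The second virus.** Divide all the rates chosen so far by $\nu$. The eigenvalues of $J$ become $\lambda=\tau d$ and $-d\pm i$, and $u_3\le1$ for small $s$. Set

$$
\beta_2^S=\frac1\delta,\qquad \sigma_2=\frac{v^Ty^*}{\delta}+\ell,\qquad y=y^*+\delta X,\qquad I_2=\frac{\delta^2m}{v^TDy^*}.
$$

The second virus contributes $-\beta_2^SI_2Dy-\gamma I_2(1,0,0)^T$ to $\dot y$. Therefore

$$
\dot X=JX-hm+\delta\,\mathcal Q(X,m),\qquad \dot m=(v^TX-\ell)m,
$$

where $\mathcal Q$ is a polynomial independent of $\delta$. Since $\alpha,\zeta\ne0$, the functions $x=v^T\Pi_0X-\ell$ and $z=2v^T\Pi_1X$ are coordinates, and they give (4). Finally,

$$
1/\mathcal R_1=S^*+\eta_1W^*<1,\qquad 1/\mathcal R_2=S^*+(\eta_2+\eta_3rs^2)W^*+\delta\ell .
$$

So (2) holds for small $s$ and $\delta$. The last claim holds because $S^*,W^*,I_1^*,R^*>0$. ∎

Saddles of this kind are familiar from backward bifurcation in vaccination models (Arino et al. (2003)).

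Put $\phi=\ln m-\operatorname{Re}(z/\rho)$ and $\mathbf x=(x,z,\phi)$. System (4) becomes

$$
\dot{\mathbf x}=f(\mathbf x)+e^\phi G(z),\tag{7}
$$

$$
f=\big(\lambda(\ell+x),\ \rho z,\ x\big),\qquad G=e^{\operatorname{Re}(z/\rho)}\big(-\alpha,\ -\zeta,\ \operatorname{Re}(\zeta/\rho)\big).
$$

We call the affine flow $\Phi^t$ of $f$ the *free flow*. Until Section 3.4, the components of $p=(\lambda,d,\alpha,\zeta)$ are independent parameters.

### 3.2 A single outbreak

For $p=(0,0,\alpha,1-\alpha)$, system (7) reads

$$
\dot x=-\alpha m,\qquad \dot z=iz-(1-\alpha)m,\qquad \dot\phi=x,\qquad m=e^{\phi+\operatorname{Im}z}.\tag{8}
$$

It describes a particle colliding with a harmonic oscillator through an exponential potential, as in Landau and Teller (1936). Put

$$
\Delta(t)=\Phi^{-t}\mathbf x(t)=(x,\ ze^{-it},\ \phi-tx).
$$

**Lemma 2.** *For $a>0$, $b\in\mathbb C$ and $\alpha\in(0,1]$, system (8) has a unique solution with $\Delta(-\infty)=(a,b,0)$. The limit $\Delta(+\infty)$ exists, and its free orbit meets $\{\phi=0\}$ at a point $(-w,B,0)$ with $w>0$. The functions $w$ and $B$ are real analytic in $(a,b,\alpha)$. For all $\alpha\in(0,1)$ outside a discrete set, at $(a,b)=(1,0)$ we have*

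$$
w<1,\qquad B\ne0,\qquad \partial_\alpha w\ne0,\qquad D_bw\ne0 .\tag{9}
$$

*Proof.* **Step I. Existence and analyticity.** We have

$$
\dot\Delta=\big(-\alpha,\ -(1-\alpha)e^{-it},\ \alpha t\big)\exp\!\big(\Delta_1t+\Delta_3+\operatorname{Im}(\Delta_2e^{it})\big).
$$

Near a point with $\Delta_1>0$, the right side and its Lipschitz constant decay exponentially as $t\to-\infty$. The same is true as $t\to+\infty$ near a point with $\Delta_1<0$. These bounds also hold in complex neighbourhoods, with the real and imaginary parts of $\Delta_2$ complexified separately. The contraction principle gives a unique solution near $t=-\infty$, analytic in the data.

For $\alpha<1$, the energy

$$
\frac{x^2}{2\alpha}+\frac{|z|^2}{2(1-\alpha)}+m\tag{10}
$$

is conserved. For $\alpha=1$, the modulus $|z|$ is constant and $\phi\le at$. In both cases the solution is global and $z$ is bounded.

The function $x$ decreases. If it stayed nonnegative, then $\phi$ would be nondecreasing and $m$ would be bounded away from zero for $t\ge0$, forcing $x\to-\infty$. So $x$ becomes negative, and then $m$ decays exponentially. Hence $\Delta(+\infty)$ exists and has negative first component. The contraction principle near $t=+\infty$ shows that this limit is analytic in the data. So are $w$, $B$ and

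$$
F=\int_{-\infty}^{\infty}m(t)e^{-it}\,dt .
$$

**Step II. Nondegeneracy.** We have $|B|=|b-(1-\alpha)F|$. Conservation of (10) gives

$$
w^2=a^2-\alpha(1-\alpha)|F|^2+2\alpha\operatorname{Re}(\bar bF),\tag{11}
$$

which extends to $\alpha=1$ by continuity. At $(a,b,\alpha)=(1,0,1)$ the solution is explicit:

$$
m(t)=\tfrac12\operatorname{sech}^2\frac{t-\ln2}{2},\qquad |F|=\frac{2\pi}{\sinh\pi}.
$$

At that point, (11) gives $\partial_\alpha w=|F|^2/2$ and $D_bw[b]=\operatorname{Re}(\bar bF)$. Thus $F$, $\partial_\alpha w$ and $D_bw$, evaluated at $(1,0,\alpha)$, are analytic on $(0,1]$ and not identically zero. Their zeros are isolated. If $F\ne0$ and $0<\alpha<1$, then also $w<1$ and $B\ne0$. ∎

Fix $\alpha_0$ that satisfies (9) and is small enough for Lemma 1. Write $w_0,B_0$ for the values at $(1,0,\alpha_0)$, and put $p_0=(0,0,\alpha_0,1-\alpha_0)$. Choose $\ell>w_0$ with

$$
\int_{-w_0}^{1}\frac{x\,dx}{\ell+x}=0 .\tag{12}
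$$

This is possible: the integral tends to $-\infty$ as $\ell\downarrow w_0$, and it is positive for large $\ell$ because $w_0<1$.

### 3.3 The interval between outbreaks

We first remove the nonlinear term of (7) at the two ends of an outbreak, using the wave operator method (see Nelson (1969)).

**Lemma 3.** *Let $x_*\ne0$, $M_1>0$ and $q\ge2$. For some $\delta_1>0$ there is a $C^q$ map $\psi(x,z,n,p)$, defined for*

$$
|x-x_*|<\delta_1,\quad |z|<M_1,\quad |n|<\delta_1,\quad |p-p_0|<\delta_1
$$

*and vanishing at $n=0$, such that $\Psi(\mathbf x)=\mathbf x+\psi(x,z,e^\phi,p)$ takes solutions of (7) in this region to free solutions. For $p=(0,0,\alpha,1-\alpha)$, the point $\Psi(\mathbf x(0))$ equals $\Delta(+\infty)$ if $x_*<0$, and $\Delta(-\infty)$ if $x_*>0$.*

*Proof.* Let $x_*<0$. The other case follows by reversing time.

In $f$, multiply $\lambda$ by a smooth cutoff in $x$ that equals one near $x_*$ and is supported in $|x-x_*|<|x_*|/2$. Multiply $d$ in $f$ by a compactly supported cutoff in $|z|$ that equals one for $|z|\le M_1+1$. Let $\hat\Phi^t$ be the modified free flow.

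With $n=e^\phi$, the last equation of (7) is $\dot n=n(x+nG_3)$, which makes sense for $n$ of either sign. Outside the supports of their respective cutoffs, $x$ and $|z|$ change at rate $O(|n|)$. For small $\delta_1$, a continuation argument therefore shows that, for all $t\ge0$, the point $(x,z,n)$ stays in a fixed compact set, with

$$
x+nG_3\le x_*/4,\qquad |n(t)|\le\delta_1e^{x_*t/4}.
$$

In the variables $(x,z,n/\sqrt{\delta_1})$, the Jacobian along the solution is block diagonal up to $O(\sqrt{\delta_1})$. Its blocks are zero, a skew-symmetric matrix and the negative number $x(t)$. By Gronwall's inequality and induction, derivatives of the solution up to order $q+1$ in the initial data and in $p$ are $O(e^{C\sqrt{\delta_1}t})$, with $C$ independent of $\delta_1$. The same holds for $\hat\Phi^{-t}$.

Since $n(t)=n(0)\exp\int_0^t(x+nG_3)$, the derivatives of $n(t)$ are $O(e^{(x_*/4+C'\sqrt{\delta_1})t})$. For small $\delta_1$, the integral

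$$
\psi=\int_0^\infty D\hat\Phi^{-t}(\mathbf x(t))\,G(z(t))\,n(t)\,dt
$$

thus converges in $C^q$. Here $D\hat\Phi^{-t}$ does not depend on $\phi$.

The integrand is the time derivative of $\hat\Phi^{-t}\mathbf x(t)$. So $\Psi=\lim_{t\to\infty}\hat\Phi^{-t}\mathbf x(t)$, which intertwines the two modified flows. After shrinking the region, both cutoffs equal one on it and on its image. ∎

Let $\Psi_-$ and $\Psi_+$ be these maps for $x_*=1$ and $x_*=-w_0$, with $M_1>|B_0|$. They differ from the identity by $O(e^\phi)$ in $C^{q-1}$, so they are invertible where $\phi$ is sufficiently negative. Fix a large $t_0$ and define the cross-section

$$
\Sigma=\big\{\Psi_-^{-1}\Phi^{-t_0}(a,b,0):\ (a,b)\text{ near }(1,0)\big\}.
$$

For $p$ near $p_0$, a solution starting on $\Sigma$ lies in the domain of $\Psi_+$ after time $2t_0$. Apply $\Psi_+$ and follow the free flow backwards, for a bounded time, to its transversal crossing of $\{\phi=0\}$. Denote the crossing point by $(-w,B,0)$. This defines $C^q$ functions $w(a,b,p)$ and $B(a,b,p)$ that extend those of Lemma 2.

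For $w$ near $w_0$, define $H(w)$ near $1$ and $T(w)$ by

$$
\int_{-w}^{H(w)}\frac{x\,dx}{\ell+x}=0,\qquad T(w)=\ln\frac{\ell+H(w)}{\ell-w}.
$$

By (12), these are smooth functions with $H(w_0)=1$. Differentiation gives $H'>0$ and $T'>0$.

**Lemma 4.** *For $p$ near $p_0$ with $\lambda,d>0$, the first return map of (7) to $\Sigma$ is defined near $(1,0)$ and equals*

$$
(a,b)\mapsto\big(H(w),\ Be^{\rho T(w)/\lambda}\big)\tag{13}
$$

*up to an error that is exponentially small in $1/\lambda$, together with its derivatives of order at most $q-1$ in $(a,b,\alpha,\zeta)$.*

*Proof.* Along the free solution $\tilde{\mathbf x}(t)=\Phi^t(-w,B,0)$ we have

$$
\ell+x=(\ell-w)e^{\lambda t},\qquad z=Be^{\rho t},\qquad \lambda\phi=\int_{-w}^{x}\frac{x'\,dx'}{\ell+x'} .
$$

It returns to $\{\phi=0\}$ at time $T(w)/\lambda$, at the point (13). Let $t_1<t_2$ be the times at which the free solution with $w=w_0$ has $x=-w_0+\delta_1/2$ and $x=1-\delta_1/2$. For $w$ near $w_0$ we have $\phi\le-c_0/\lambda$ on $[t_1,t_2]$, with a fixed $c_0>0$.

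From the end of the outbreak until $t_1$, the true solution is $\Psi_+^{-1}\tilde{\mathbf x}(t)$. At $t_1$, the map $\Psi_+^{-1}$ differs from the identity by $O(e^{-c_0/\lambda})$ in $C^{q-1}$.

On $[t_1,t_2]$, the function $\mathbf u=\Phi^{-t}\mathbf x(t)$ satisfies

$$
\dot{\mathbf u}=D\Phi^{-t}\,(e^\phi G)(\Phi^t\mathbf u).
$$

The affine maps $\Phi^{\pm t}$ have derivatives bounded by $C\lambda^{-1}e^{Cd/\lambda}$. So for small $d$ and $\lambda$, the right side and its derivatives up to order $q$ are $O(e^{-3c_0/(4\lambda)})$ on the ball of radius $e^{-c_0/(2\lambda)}$ about $(-w,B,0)$. The time interval has length $O(1/\lambda)$. Hence $\mathbf u$ stays in this ball, and $\mathbf u(t_2)-(-w,B,0)$ is exponentially small in $C^{q-1}$.

At $t_2$, the map $\Psi_-$ is exponentially close to the identity. From then until the return to $\Sigma$, it takes the true solution to a free one. By the definition of $\Sigma$, the new values of $(a,b)$ are read off where this free solution crosses $\{\phi=0\}$. That crossing has $\dot\phi$ near $1$, and its derivatives are bounded by powers of $1/\lambda$. This proves the estimate.

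There is no earlier return. Indeed, $\Sigma$ is small, $x$ is strictly decreasing along the limiting outbreak, and the last component of $\Psi_-$ increases strictly in its domain. ∎

### 3.4 Proof of Proposition 2

Apply Lemmas 3 and 4 with $q+2$ in place of $q$. Write $T_0,T',H'$ for $T(w_0),T'(w_0),H'(w_0)$. At $(1,0,p_0)$ write $\partial_aw=w_a$ and $D_bw[Z]=\operatorname{Re}(\omega Z)$. By (9), $\omega\ne0$. Put

$$
L=w_aH',\qquad \Omega=\frac{K}{T'\omega B_0}.
$$

The number $L$ does not depend on $K$, $M$, $q$ or $\delta_0$.

**Step I. Choice of parameters.** For a large integer $j$ set

$$
\lambda=\frac{T_0}{\arg\Omega+2\pi j},\qquad d=\frac{\lambda}{T_0}\ln\frac1{\lambda|\Omega|},\qquad \tau=\frac\lambda d .
$$

Then $\lambda,d,\tau\to0$ as $j\to\infty$, and

$$
e^{\rho T_0/\lambda}=\lambda\Omega .\tag{14}
$$

Let $p(\alpha)=(\lambda,d,\alpha,\zeta(\tau,d,\alpha))$, with $\zeta$ from Lemma 1. This curve converges to $(0,0,\alpha,1-\alpha)$ with all derivatives. Since $\partial_\alpha w\ne0$, the equation

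$$
w(1,0,p(\alpha))=w_0+\lambda c/T'\tag{15}
$$

defines $\alpha=\alpha(c)$ for $|c|\le M$ and large $j$. This function converges to the constant $\alpha_0$ in $C^{q+1}$.

**Step II. The limit map.** Put $a=1+\lambda U$ and $b=\lambda Z$, and define

$$
\theta=c+T'\big(w_aU+\operatorname{Re}(\omega Z)\big).
$$

By (15) and Taylor's formula, as $j\to\infty$,

$$
\frac{T(w)-T_0}{\lambda}\to\theta,\qquad \frac{H(w)-1}{\lambda}\to\frac{H'}{T'}\theta,\qquad B\to B_0,
$$

in $C^q$ on bounded sets of $(c,U,Z)$. By (13) and (14), the return map converges in the same sense to

$$
(U,Z)\mapsto\Big(\frac{H'}{T'}\theta,\ B_0\Omega e^{i\theta}\Big).
$$

For $\Gamma>0$ put $Y=\Gamma^{-1}(U,\operatorname{Im}(\omega Z))$. Then $(\theta,Y)$ are affine coordinates, and in them the limit map is

$$
(\theta,Y)\mapsto\Big(c+L\theta+K\cos\theta,\ \ \frac{1}{\Gamma T'}\big(H'\theta,\ K\sin\theta\big)\Big).
$$

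Choose $\Gamma$ large and then $j$ large. This gives (3) for system (4), with $\delta_0/2$ in place of $\delta_0$.

**Step III. Return to the SWIRS model.** Now $j$ is fixed. The orbit segments from $[-M,M]^3$ to their transversal returns fill a compact subset of $\{m>0\}$. Hence the family of return maps changes little in $C^q$ under small $C^{q+1}$ changes of the vector fields and sections. Approximate $\alpha(c)$ and the parametrized sections by $C^\infty$ ones. Then apply Lemma 1 with $\delta$ sufficiently small. This gives (3) for system (1) with admissible parameters. ∎

The return time in this construction is a constant plus $\theta$, up to an arbitrarily small error. So the chaos is visible in the waiting times between outbreaks of $V_2$.

## 4. Examples

**Example I.** Experiment I of Taynitskiy et al. (2020) has $\mathcal R_1=7$, $\mathcal R_2=15$, $\eta_1=5/7$ and $\eta_2=7/9$ in the absence of treatment. Since $\eta_1<\eta_2$, Proposition 1 shows that $V_1$ dies out whenever $V_2$ is present, whatever the values of $k$, $u_3$ and $\sigma_3$. This agrees with the dominance of $V_2$ in their uncontrolled simulation.

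**Example II.** Take the broadcast mode with $\eta_1=1/2$ and $\eta_2=\eta_3=0$. Then (1) is a two-strain SIRS model without superinfection, in which susceptible hosts are vaccinated at a constant rate. The vaccine blocks the stronger strain and halves susceptibility to the weaker one. Theorem 1 shows that even this model has strange attractors. By (5) and (6), the construction takes place near $\gamma=1+3r+4r^2$, in time units with $u_3=1$, and has $\alpha_0=1/(1+4r)$.

We do not give numerical parameter values, because the limits in Section 3 are taken without explicit bounds. In all our examples both viruses act much faster than the warning. On the invariant sets, $I_2=O(\delta^2)$ and the other fractions vary by $O(\delta)$.

## 5. Conclusions

Under assumption (2), the SWIRS model with constant controls admits chaotic coexistence for some choice of rates exactly when the warning protects better against the stronger virus. This holds in each warning mode and for each relative rate of superinfection. Without the warning, the same two viruses settle at an equilibrium.

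It remains open how far the chaotic region extends towards rates of comparable size, and how large the basins of these attractors are. It would also be useful to know whether a warning and a single virus always converge.

## References

Aguiar, M., Stollenwerk, N., and Kooi, B.W. (2008). Torus bifurcations, isolas and chaotic attractors in a simple dengue model with ADE and temporary cross immunity. arXiv:0806.4576.

Arino, J., McCluskey, C.C., and van den Driessche, P. (2003). Global results for an epidemic model with vaccination that exhibits backward bifurcation. *SIAM J. Appl. Math.*, 64, 260–276.

Benedicks, M. and Carleson, L. (1991). The dynamics of the Hénon map. *Ann. of Math.*, 133, 73–169.

Bremermann, H.J. and Thieme, H.R. (1989). A competitive exclusion principle for pathogen virulence. *J. Math. Biol.*, 27, 179–190.

Dorigatti, I. and Pugliese, A. (2011). Analysis of a vaccine model with cross-immunity: when can two competing infectious strains coexist? *Math. Biosci.*, 234, 33–46.

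Gavish, N. (2026). An analytically tractable framework for multi-strain epidemics: resolving algebraic complexity to map oscillatory dynamics. arXiv:2608.13995.

Gavish, N. and Rabiu, M. (2023). Dynamics of a two-strain epidemic model with waning immunity – a perturbative approach. arXiv:2311.11318.

Goodman, R.H. and Haberman, R. (2007). Chaotic scattering and the n-bounce resonance in solitary-wave interactions. *Phys. Rev. Lett.*, 98, 104103.

Holmes, P.J. (1982). The dynamics of repeated impacts with a sinusoidally vibrating table. *J. Sound Vib.*, 84, 173–189.

Kozlov, V. and Vakulenko, S. (2013). On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity*, 26, 2299–2314.

Landau, L. and Teller, E. (1936). Zur Theorie der Schalldispersion. *Phys. Z. Sowjetunion*, 10, 34–43.

Martcheva, M., Iannelli, M., and Li, X.-Z. (2007). Subthreshold coexistence of strains: the impact of vaccination and mutation. *Math. Biosci. Eng.*, 4, 287–317.

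Maurício de Carvalho, J.P.S. and Rodrigues, A.A. (2021). Strange attractors in a dynamical system inspired by a seasonally forced SIR model. arXiv:2103.13160.

Mora, L. and Viana, M. (1993). Abundance of strange attractors. *Acta Math.*, 171, 1–71.

Nelson, E. (1969). *Topics in Dynamics I: Flows*. Princeton University Press.

Nowak, M.A. and May, R.M. (1994). Superinfection and the evolution of parasite virulence. *Proc. R. Soc. Lond. B*, 255, 81–89.

Taynitskiy, V., Gubar, E., Fedyanin, D., Petrov, I., and Zhu, Q. (2020). Optimal control of joint multi-virus infection and information spreading. arXiv:2007.09745.

Viana, M. (1993). Strange attractors in higher dimensions. *Bol. Soc. Brasil. Mat.*, 24, 13–62.

Wagner, J., Bauer, S., Contreras, S., Fleddermann, L., Parlitz, U., and Priesemann, V. (2023). Societal self-regulation induces complex infection dynamics and chaos. arXiv:2305.15427.

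Wang, Q. and Young, L.-S. (2002). From invariant curves to strange attractors. *Comm. Math. Phys.*, 225, 275–304.
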